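\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\that}{\hat{\theta}}
\newcommand{\lhat}{\hat{\lambda}}

\title{Calibration of the LASSO under unknown dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the noise in a regression is dependent, the right regularization parameter for the LASSO is unknown, even up to a power of the sample size. Alquier and Doukhan asked for a way to choose it from the data. We solve this problem in fixed design regression for every strictly stationary noise, with no mixing, ergodicity or moment assumption. The rule correlates the design with time shifts of the residuals. In finite samples, it attains the sparsity inequality available to a statistician who knows the law of the noise. The admissible sparsity is governed by one constant of the design. We bound this constant for subGaussian designs, and we show that the sparsity condition cannot be weakened in general, whatever the estimator. We also locate the frontier of adaptation when computing time is ignored.
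\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62J07; secondary 62M10, 60G10.

\noindent\textbf{Keywords:} Estimation in high dimension, LASSO, calibration, stationarity, long range dependence, adaptation.

\tableofcontents

\section{Introduction}

\subsection{Calibration in high dimensional estimation problems}

The guarantees for the LASSO \cite{Tib} require its parameter $\lambda$ to dominate the largest correlation between the noise and a regressor, and they deteriorate like $\lambda^2$, see Bickel {\it et al.} \cite{BRT}. With iid subGaussian noise this correlation is of order $\sigma\sqrt{\log(p)/n}$, and only $\sigma$ is missing. The square-root LASSO \cite{BCW} and the scaled LASSO \cite{SZ} take care of it. For independent observations there are also guarantees for the bootstrap \cite{LV} and for cross-validation \cite{CLC}.

Dependence changes the nature of the problem. Alquier and Doukhan \cite{AD} proved sparsity inequalities under several kinds of weak and long range dependence, with
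\begin{equation}\label{lstar}
\lambda^*(\delta)=4n^{\alpha-\frac12}\psi^{-1}(\delta/p).
\end{equation}
Here $1-\delta$ is the confidence level, the exponent $\alpha$ reflects the memory of the noise, and $\psi$ is a tail function, which may be Gaussian, exponential or polynomial. Both $\alpha$ and $\psi$ are unknown in practice. The main question left open in \cite{AD} is to calibrate $\lambda$ without knowing the dependence. The same paper asks whether cross-validation can be justified.

Many bounds for the LASSO with dependent data have been obtained since, see for example \cite{BM,Kaul,WW}. On calibration, the closest results are those of Chernozhukov {\it et al.} \cite{CHHW}, who use a block multiplier bootstrap; see also Adamek {\it et al.} \cite{ASW}. These methods rest on a Gaussian approximation and on long-run variances. They need short memory, moments, and a block length or a bandwidth. On the other hand they allow lagged responses as regressors, which we do not. Under long memory the long-run variances may be infinite and the limits need not be Gaussian, and we know of no rule with a guarantee of adaptation. The situation is the same in model selection: the fully data-driven penalties recently proposed by Caron Parte {\it et al.} \cite{CDM} are supported by simulations only.

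We show that nothing has to be known or assumed about the dependence. Stationarity is enough. The reason is that a time shift leaves the law of the noise unchanged, while it destroys the correlation between the design and a sparse signal. Shifted residuals thus reveal the right level of penalization, even when the current fit is poor.

\subsection{General setting and ideal parameter}

We observe
\begin{equation}\label{model}
Y_i=X_i'\tb+\varepsilon_i,\qquad i\in I=\{1-m,\ldots,n+m\},
\end{equation}
where the $X_i\in\R^p$ are deterministic, $n\ge2$, and $(\varepsilon_i)_{i\in\Z}$ is strictly stationary. Its law may depend on $n$ and on the design. Let $J$ be the support of $\tb$ and $s=\|\tb\|_0$. The $n$ central observations are used for fitting: $\that_\lambda$ is any minimizer of
$$\frac1n\sum_{i=1}^n(Y_i-X_i'\theta)^2+\lambda\|\theta\|_1 .$$
The two margins serve only for calibration, and $m$ may be much smaller than $n$. We put $\|v\|_n^2=n^{-1}\sum_{i=1}^n(X_i'v)^2$ and
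$$W=\Big\|\frac1n\sum_{i=1}^nX_i\varepsilon_i\Big\|_\infty,\qquad q(\delta)=\inf\{t\ge0:\ \P(W>t)\le\delta\}.$$
Under a restricted eigenvalue condition with constant $\kappa$, any positive $\lambda\ge4W$ gives
\begin{equation}\label{sparsity}
\|\that_\lambda-\tb\|_n^2\le\frac{4\lambda^2s}{\kappa}
\qquad\text{and}\qquad
\|\that_\lambda-\tb\|_1\le\frac{2\lambda s}{\kappa}.
\end{equation}
So a statistician who knows the law of the noise takes $\lambda=4q(\delta)$. The assumption in \cite{AD} is that each coordinate of $n^{-1}\sum_iX_i\varepsilon_i$ exceeds $n^{\alpha-1/2}t$ in absolute value with probability at most $\psi(t)$. It implies $4q(\delta)\le\lambda^*(\delta)$. We compete with $q$ itself, hence with all valid pairs $(\alpha,\psi)$ at once.

\subsection{Overview of the paper}

Section \ref{secmain} describes the rule and states the main result. Its condition on the design is checked in Section \ref{secdesigns}, through a maximal inequality for random convolutions. Section \ref{secappli} treats weakly dependent and long range dependent noises. Section \ref{seclimits} is about optimality, and it includes a negative result for cross-validation. The longer proofs are gathered in Section \ref{secproofs}. The letters $c,C$ denote positive constants, absolute unless otherwise stated.

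\section{Main result}\label{secmain}

\subsection{The calibration rule}

Fix $\delta\in(0,\frac12]$ and $\eta\in(0,\frac16]$. Draw $U$ uniformly in $\{0,\ldots,m\}$, independently of the data, and let $\mathcal K=\{-U,\ldots,m-U\}$. For $\theta\in\R^p$ and $|k|\le m$ put
$$\widehat W_k(\theta)=\Big\|\frac1n\sum_{i=1}^nX_i\,(Y_{i+k}-X_{i+k}'\theta)\Big\|_\infty .$$
Let $Q(\theta)$ be the $r$-th largest of the numbers $\widehat W_k(\theta)$, $k\in\mathcal K$, where $r=\lceil\delta(m+1)\rceil$.
\begin{enumerate}
\item Start from any $\lambda_0>0$ such that $\lambda_0\ge2\widehat W_0(0)+5Q(0)$.
\item Iterate $\lambda_{l+1}=4Q(\that_{\lambda_l})+\eta\lambda_l$.
\item Stop at the first $l$ with $\lambda_{l+1}>(1-\eta)\lambda_l$. Return $\lhat=\lambda_l$ and $\that=\that_{\lambda_l}$.
\end{enumerate}
In degenerate cases, such as noiseless data, the iteration may never stop. We then put $\lhat=0$ and $\that=\lim_l\that_{\lambda_l}$, or $\that=0$ if there is no limit. Otherwise there are at most $1+\eta^{-1}\log(\lambda_0/\lhat)$ steps, each made of one LASSO fit and $p$ convolutions. The rule uses neither $s$ nor any of the constants introduced below.

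\subsection{Assumptions and result}

\noindent\textbf{Assumption} $\mathbf A(\kappa,D)$. {\it For every $v\in\R^p$ with $\|v_{J^c}\|_1\le3\|v_J\|_1$,}
$$\kappa\|v_J\|_2^2\le\|v\|_n^2\qquad\text{\it and}\qquad\frac1n\sum_{i\in I}(X_i'v)^2\le D\|v\|_n^2 .$$

The first inequality, with $\kappa>0$, is the restricted eigenvalue condition of \cite{BRT,AD}. The second one prevents the margins from dominating the center. We also need to measure how many shifts of one sequence can be correlated with the design.

\begin{dfn}
The {\it shift constant} $\Lambda$ of $(X_1,\ldots,X_n)$ is the smallest number such that
\begin{equation}\label{Lambda}
\forall e\in\ell^2(\Z),\qquad\sum_{k\in\Z}\Big\|\sum_{i=1}^nX_ie_{i+k}\Big\|_\infty^2\le n\Lambda\sum_{i\in\Z}e_i^2 .
\end{equation}
\end{dfn}

\begin{thm}\label{main}
Assume $\mathbf A(\kappa,D)$, and assume that for some $\gamma\in[0,\frac12]$,
\begin{equation}\label{cond}
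64\,D\,s\,\Lambda\le\gamma\,\delta\,\kappa\,\eta^2(m+1).
\end{equation}
Then the following holds for every strictly stationary noise.
\begin{itemize}
\item[(i)] With probability at least $1-(1+\gamma)\delta$,
$$\lhat\ge4W,\qquad\|\that-\tb\|_n^2\le\frac{4\lhat^2s}{\kappa},\qquad\|\that-\tb\|_1\le\frac{2\lhat s}{\kappa}.$$
\item[(ii)] For every $t\ge0$, with probability at least
$$1-(1+\gamma)\delta-\frac{\P(W>t)}{(1-\gamma)\delta},$$
the inequalities in (i) hold and $\lhat\le4t/(1-3\eta)$.
\end{itemize}
\end{thm}

The proof is in Section \ref{secproofs}. The choice $\eta=\frac16$, $\gamma=\frac12$, $t=q(\delta^2)$ gives a simpler statement.

\begin{cor}\label{cormain}
Take $\eta=\frac16$. Assume $\mathbf A(\kappa,D)$ and $4608\,Ds\Lambda\le\kappa\delta m$. For every strictly stationary noise, with probability at least $1-4\delta$,
$$\|\that-\tb\|_n^2\le\frac{256\,s\,q(\delta^2)^2}{\kappa}\qquad\text{and}\qquad\|\that-\tb\|_1\le\frac{16\,s\,q(\delta^2)}{\kappa}.$$
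\end{cor}

We did not optimize the numerical constants. Section \ref{seclimits} shows that neither a condition of the form $s\Lambda\le Cn$ nor the passage from $\delta$ to $\delta^2$ can be avoided.

Several ingredients have a history. Comparing a statistic with its time shifts is the principle of the tests of independence of Harris \cite{Harris} and of Yuan and Shou \cite{YS}. The random position of the window is the device of Besag and Clifford \cite{BC}. For exchangeable data, permutations were used to choose $\lambda$ in \cite{SVN}, and randomized residuals were used for inference in \cite{WLTK}. The alternation between fitting and updating $\lambda$ is that of \cite{SZ}. The point of Theorem \ref{main} is to pass from a null hypothesis to an unknown signal of arbitrary size. Inequality \eqref{Lambda} shows that the estimation error can spoil only a few shifts, however it depends on the noise.

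\subsection{Remarks on the assumptions}

The shift constant has a statistical meaning. The next result is an instance of Calder\'on's transference principle \cite{Cal}.

\begin{prop}\label{transfer}
For every design, $\Lambda$ is the supremum of $n\E W^2$ over all centered strictly stationary noises with $\E\varepsilon_0^2\le1$.
\end{prop}

So $s\Lambda/n$ is, up to the factor $64/\kappa$, the worst expected value of the first bound in \eqref{sparsity} for the clairvoyant choice $\lambda=4W$. When $m$ is proportional to $n$, condition \eqref{cond} only asks that this bound be a small fraction of the variance of the noise. In this sense, the LASSO can be calibrated as soon as its sparsity inequality is informative for all stationary noises.

\begin{rmk}[Integrated noise]
The proof only uses the stationarity of the sequence $W_k=\|n^{-1}\sum_{i=1}^nX_i\varepsilon_{i+k}\|_\infty$. If $\sum_{i=1}^nX_i=0$, it is enough that the noise has stationary increments. This covers random walks and fractional Brownian motions.
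\end{rmk}

\begin{rmk}[Stationary design, arbitrary noise]
Suppose instead that $(X_i)$ is strictly stationary and independent of a completely arbitrary noise. One then shifts the design, and uses $\widehat W_k(\theta)=\|n^{-1}\sum_{i=1}^nX_{i+k}(Y_i-X_i'\theta)\|_\infty$. The proof is unchanged, with $D\Lambda$ replaced by $(1+2m/n)$ times the shift constant of $(X_i)_{i\in I}$. The probability that the design violates the hypotheses is added to the probability of failure.
\end{rmk}

\section{Designs fitting the conditions of Theorem \ref{main}}\label{secdesigns}

\subsection{Deterministic bounds}

The map $(X_1,\ldots,X_n)\mapsto\sqrt\Lambda$ is a seminorm. By Young's inequality,
\begin{equation}\label{young}
\sqrt\Lambda\le\frac1{\sqrt n}\sum_{i=1}^n\|X_i\|_\infty\le\Big(\sum_{i=1}^n\|X_i\|_2^2\Big)^{1/2}.
\end{equation}
Another computable bound is $\Lambda\le\sum_{|k|<n}\mu_k$, where $\mu_k$ is the largest absolute entry of the matrix $n^{-1}\sum_{1\le i,i+k\le n}X_iX_{i+k}'$. To see this, select one column for each shift in \eqref{Lambda} and apply Schur's test to the Gram matrix of the shifted columns. For a random design this bound loses a factor of about $\sqrt n$.

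\subsection{SubGaussian designs}

\begin{thm}\label{thmLambda}
Let $X_1,\ldots,X_n$ be random vectors such that, for all $a_1,\ldots,a_n\in\R^p$,
$$\E\exp\Big(\sum_{i=1}^na_i'X_i\Big)\le\exp\Big(\frac12\sum_{i=1}^na_i'\Sigma a_i\Big),$$
where $\Sigma$ is positive semidefinite and $\max_j\Sigma_{jj}\le B^2$. Then
$$\E\sqrt\Lambda\le CB\sqrt{\log(np)}.$$
\end{thm}

The order is exact for iid standard Gaussian entries. Indeed, a Dirac sequence $e$ gives $\Lambda\ge n^{-1}\sum_i\|X_i\|_\infty^2$, which is of order $\log(2p)$. Moreover $\Lambda$ is at least the maximum of the periodogram of the first column, which is of order $\log n$. For such designs and $m=n$, condition \eqref{cond} is therefore $s\log(np)\le c\,n$, with $c$ depending on $\delta$, $\eta$ and $\gamma$. For $p\ge n$ this is the usual condition for the square-root LASSO with iid noise.

Related suprema are bounded by chaining in \cite{KMR,MRW}, in general with additional logarithmic factors. We avoid such factors by a coupling argument.

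\begin{cor}\label{corgauss}
Let $(X_i)$ be a centered stationary Gaussian process and $m\le n$. Assume that the eigenvalues of ${\rm cov}(X_1)$ lie in $[1/K,K]$, and that the covariance matrix of the whole vector $(X_i)_{i\in I}$ has norm at most $B^2$. There is $c_K>0$ such that, if $\bar s\ge1$ and
$$\bar s\,B^2\log(np)\le c_K\,\delta\,m,$$
then with probability at least $1-5/(np)$ the hypotheses of Corollary \ref{cormain} hold, with $\kappa=1/(2K)$ and $D=9$, for all $\tb$ such that $\|\tb\|_0\le\bar s$.
\end{cor}

\begin{proof}
Theorem \ref{thmLambda} applies with $\Sigma=B^2I_p$. By \eqref{young} and Gaussian concentration, $\Lambda\le CB^2\log(np)$ with probability at least $1-1/(np)$.

The check of $\mathbf A(\kappa,D)$ is standard, see \cite{BM}. Let $\Delta$ be the difference between the empirical second moment matrix of the $X_i$, on $\{1,\ldots,n\}$ or on $I$, and ${\rm cov}(X_1)$. Put $a=1/(918K)$. For a unit vector $v$, the variables $X_i'v$ have variance at most $K$ and a covariance matrix of norm at most $B^2$. Bernstein's inequality for Gaussian quadratic forms gives $\P(|v'\Delta v|>a/2)\le2\exp(-c'_Kn/B^2)$. Take a union bound over $\frac14$-nets of the $2\bar s$-sparse unit vectors, with at most $(9p)^{2\bar s}$ points in all. If $c_K$ is small, then with probability at least $1-4/(np)$ we have $|v'\Delta v|\le a$ for all $2\bar s$-sparse unit vectors and both windows. By Lemma 12 in the supplement of \cite{LW}, this implies
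$$|v'\Delta v|\le27a\big(\|v\|_2^2+\|v\|_1^2/\bar s\big)\qquad\text{for all }v\in\R^p.$$
On the cone of $\mathbf A(\kappa,D)$ we have $\|v\|_1^2\le16\bar s\|v\|_2^2$, so $|v'\Delta v|\le\frac12v'{\rm cov}(X_1)v$. As $|I|\le3n$, the values of $\kappa$ and $D$ follow.
\end{proof}

\section{Application to dependent noises}\label{secappli}

\subsection{Weak dependence}

Suppose that a stationary noise satisfies the condition of \cite{AD} for some unknown pair $(\alpha,\psi)$. Under the hypotheses of Corollary \ref{cormain},
$$\P\Big(\|\that-\tb\|_n^2\le\frac{16\,\lambda^*(\delta^2)^2\,s}{\kappa}\Big)\ge1-4\delta,$$
with $\lambda^*$ as in \eqref{lstar}. If $\psi(t)=2\exp(-t^2/\mathcal C)$, then $\lambda^*(\delta^2)\le\sqrt2\lambda^*(\delta)$. If $\psi(t)=\mathcal Ct^{-\nu}$, then $\lambda^*(\delta^2)=\delta^{-1/\nu}\lambda^*(\delta)$. One estimator thus attains the rates in $(n,p,s)$ given by the exponential inequalities and by the moment inequalities of \cite{AD}, without knowing which of them apply.

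\subsection{Long range dependence}

When the design and the noise are both persistent, the exponent of $n$ has to be learned.

\begin{cor}\label{corlrd}
Let the $p$ regressors be independent copies of a centered stationary Gaussian process, with variance $1$ and covariances $|R(k)|\le c_1(1+|k|)^{-a}$, where $0<a<1$. Let the noise be independent of the design, centered and strictly stationary, with $|{\rm cov}(\varepsilon_0,\varepsilon_k)|\le c_2(1+|k|)^{-\beta}$, where $\beta>0$ and $a+\beta\ne1$. Take $m=n$ and $\eta=\frac16$. If $(s\vee1)\log(np)\le c\,\delta n^a$, then
$$\P\Big(\|\that-\tb\|_n^2\le\frac C{\delta^2}\,\frac{s\log(2p)}{n^{\min(1,a+\beta)}}\Big)\ge1-4\delta-\frac5{np},$$
where $c$ and $C$ depend only on $a,\beta,c_1,c_2$.
\end{cor}

\begin{proof}
Corollary \ref{corgauss} applies with $K=1$ and $B^2=Cn^{1-a}$. Given the noise, the coordinates of $n^{-1}\sum_iX_i\varepsilon_i$ are centered Gaussian with variance $n^{-2}\sum_{i,l}R(i-l)\varepsilon_i\varepsilon_l$. Hence
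$$\E W^2\le\frac{C\log(2p)}n\sum_{|k|<n}(1+|k|)^{-a-\beta}\le\frac{C\log(2p)}{n^{\min(1,a+\beta)}}.$$
Apply Theorem \ref{main}(ii) conditionally on the design, with $\gamma=\frac12$ and $t^2=\E W^2/\delta^2$. Then integrate, using $\P(W>t)\le\delta^2$.
\end{proof}

The noise may be, for instance, the centered square of a long memory Gaussian process, as in the example of Rosenblatt discussed in \cite{AD}. If $a+\beta<1$ and the covariances are positive and of the stated orders, each coordinate of $n^{-1}\sum_iX_i\varepsilon_i$ has variance of exact order $n^{-a-\beta}$. A calibration designed for iid noise is then too small by a power of $n$. The worst case level $\sqrt{\Lambda/n}$ suggested by Proposition \ref{transfer} is too large by a power of $n$.

\section{Limits of calibration}\label{seclimits}

\subsection{Optimality of the conditions}

In this section an estimator is any function of the data, possibly randomized.

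\begin{thm}\label{lower}
Let $m=n$ and $2\le d\le cn/\log n$. There is a design with $p=d$ and $\Lambda\le Cn/d$, satisfying $\mathbf A(\frac12,9)$ for every $\tb$, with the following property. For every estimator $\tilde\theta$, there are $\tb$ and a centered, stationary, geometrically mixing noise such that
$$\P\Big(\|\tilde\theta-\tb\|_n^2\ge c\,d\,(1+\|\tb\|_0)\,\E W^2\Big)\ge0.45 .$$
\end{thm}

For this design our rule adapts to every stationary noise up to sparsity $c\delta d$. At sparsity $d$, where $s\Lambda\le Cn$ still holds, every estimator loses a factor of order $d$.

\begin{proof}
Let $u=d^{-1/2}(1,\ldots,1)'$ and $X_i=u+(I_d-uu')g_i$, with $g_i$ iid $\mathcal N(0,I_d)$. Then $X_i'u=1$ and $\E X_iX_i'=I_d$. As $d/n$ is small, the empirical second moment matrices on $\{1,\ldots,n\}$ and on $I$ have their spectra in $[\frac12,\frac32]$ with probability at least $0.9$. By \eqref{young}, Theorem \ref{thmLambda} and Markov's inequality, $\sqrt\Lambda\le\sqrt{n/d}+C\sqrt{\log n}$ with probability at least $0.9$. Almost surely, any $d$ of the $X_i$ are linearly independent. Fix a realization with these three properties.

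Let $(z_i)$ be iid $\mathcal N(0,1/d)$. Let $(\zeta_i)$ be an independent stationary Markov chain on $\{-1,1\}$ which changes sign with probability $1/(30n)$. It is constant on $I$ with probability at least $0.9$. Consider the three models
$$\P_0:\ \tb=0,\ \varepsilon=\zeta+z,\qquad\qquad\P_\pm:\ \tb=\pm u,\ \varepsilon=z.$$
By Proposition \ref{transfer}, $(1+\|\tb\|_0)\E W^2\le C/d$ in each of them. The laws of the data under $\P_0$ and under $\frac12(\P_++\P_-)$ are within $0.1$ in total variation. For $A=\{\|\tilde\theta\|_n\ge\frac12\}$, one of $\P_0(A)$, $\P_+(A^c)$, $\P_-(A^c)$ is therefore at least $0.45$. Since $\|u\|_n=1$, the corresponding event implies $\|\tilde\theta-\tb\|_n\ge\frac12$.
\end{proof}

\begin{rmk}[Cross-validation]
Cross-validation can fail in the range where our rule succeeds. Keep this design, take $\varepsilon=\zeta$, and let $s\le c\delta d$. With probability at least $0.9$ the data are exactly $Y_i=X_i'(\tb\pm u)$. Consider any splitting scheme, with blocks and gaps if desired, in which all training and validation sets have at least $d$ points. The validation error vanishes at $\lambda=0$. It is positive for $\lambda>0$, since the LASSO cannot then interpolate a nonzero signal. So cross-validation over $\lambda\ge0$ returns $\tb\pm u$, and its squared error is $1$. Corollary \ref{cormain} and Proposition \ref{transfer} give a squared error of at most $Cs/(\delta^2d)$ for $\that$.
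\end{rmk}

\begin{rmk}[The confidence level]
The term $\P(W>t)/\delta$ in Theorem \ref{main} is necessary. Take $p=1$, $X_1=\sqrt n$ and $X_i=0$ otherwise, so that $\Lambda=\kappa=D=1$. Let $\delta\le\frac18$. Suppose that $\tilde\theta=0$ with probability at least $1-\delta$ whenever $\tb=0$, as a sparsity inequality requires. Let the noise be iid with values $1$, $-1$, $0$ and probabilities $2\delta$, $2\delta$, $1-4\delta$. Under $\tb=0$ we get $\P(\tilde\theta=0\mid\varepsilon_1=1)\ge\frac12$. The data have the same law under $\tb=n^{-1/2}$ given $\varepsilon_1=0$, so $\P(\tilde\theta\ne\tb)\ge\frac14$ for this $\tb$. Now multiply the whole noise by an independent Bernoulli variable of mean $\pi$. Then $\P(W>0)=4\pi\delta$, while $\P(\tilde\theta\ne\tb)\ge\pi/4=\P(W>0)/(16\delta)$.
\end{rmk}

\subsection{Arbitrary designs}

Theorem \ref{lower} concerns one bad design. We now look at a given design, and we put computing time aside. The obstruction turns out to be a sparse signal with many shifts that are again almost sparse. We drop Assumption $\mathbf A(\kappa,D)$ and allow any mean: $Y=f+\varepsilon$ with $f\in\R^I$.

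For $y\in\R^I$ write $|y|_n^2=n^{-1}\sum_{i=1}^ny_i^2$ and $|y|_I^2=n^{-1}\sum_{i\in I}y_i^2$. For any integer $s\ge0$, let $\mathcal S_s=\{(X_i'v)_{i\in I}:\|v\|_0\le s\}$ and
$$d_s(y)=\min_{h\in\mathcal S_s}|y-h|_I,\qquad
\Gamma_{s,k}(y)=\sup\Big\{\frac1n\sum_{i=1}^nh_iy_{i+k}:\ h\in\mathcal S_s,\ |h|_n\le1\Big\}.$$
Thus $\Gamma_{s,k}(y)$ is the norm of the best $s$-sparse fit to the $k$-th shift of $y$.

\begin{dfn}
Let $\rho(s,\tau)$ be the smallest $\rho\ge0$ such that every $h\in\mathcal S_s$ satisfies $\Gamma_{s,k}(h)\le\rho|h|_n$ for all $|k|\le m$, with at most $\tau(m+1)$ exceptions. If there is no such $\rho$, put $\rho(s,\tau)=\infty$.
\end{dfn}

\begin{thm}\label{frontier}
Let $0<\delta<\frac14$, $L\ge1$, $\bar s=2^{L-1}$, $\mathcal G=\{0,1,2,4,\ldots,\bar s\}$ and $\tau=\delta/(2L)$. Let $q_s$ be the quantile of order $1-\tau\delta$ of $\Gamma_{2s,0}(\varepsilon)$. Say that an estimator $\hat f$ is $C_0$-adaptive if, for every $f$ and every strictly stationary noise,
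\begin{equation}\label{oracle}
\P\Big(|\hat f-f|_n\le C_0\min_{s\in\mathcal G}\big[d_s(f)+q_s\big]\Big)\ge1-2\delta .
\end{equation}
\begin{itemize}
\item[(i)] For every design with $\rho=\rho(2\bar s,\tau)<1$, there is a $\frac6{1-\rho}$-adaptive estimator.
\item[(ii)] Let the design be $n$-periodic and $m=n-1$. If a $C_0$-adaptive estimator exists, then $3C_0^2(1-\rho^2)\ge1$ for all $0\le\rho<\rho(\bar s,8\delta)$.
\end{itemize}
\end{thm}

If $\|v\|_n^2\ge\kappa\|v\|_2^2$ for $2s$-sparse vectors, then $\Gamma_{2s,0}(\varepsilon)\le\sqrt{2s/\kappa}\,W$. So \eqref{oracle} contains a sparsity inequality of the previous type. For periodic designs, adaptation at a bounded price is possible when $\rho$ stays away from $1$, and impossible when $\rho$ tends to $1$. The two statements differ by a factor $2$ in the sparsity and a logarithmic factor in the proportion of exceptional shifts.

\section{Conclusion}

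In fixed design regression, the parameter of the LASSO can be chosen from the data under any stationary noise. The limit of adaptation is set by the design, through the behavior of sparse signals under time shifts.

Our results do not cover density estimation, which is the other model studied in \cite{AD}, or regressors that depend on the noise. Two further questions remain: whether the threshold $\rho=1$ can be reached in polynomial time, and whether Theorem \ref{frontier}(ii) has a counterpart for all nonperiodic designs.

\section{Proofs}\label{secproofs}

We begin with the only place where the rule relies on stationarity.

\begin{lem}\label{rank}
Let $(V_k)_{k\in\Z}$ be strictly stationary and independent of $U$. Let $V_{(j)}$ be the $j$-th largest of the $V_k$, $k\in\mathcal K$. For $1\le j\le m+1$ and $t\in\R$,
$$\P(V_0>V_{(j)})\le\frac{j-1}{m+1},\qquad\P(V_{(j)}>t)\le\frac{m+1}j\,\P(V_0>t).$$
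\end{lem}

\begin{proof}
Given $U=u$, the vector $(V_k)_{k\in\mathcal K}$ has the law of $(V_0,\ldots,V_m)$, with the index $0$ moved to position $u$. At most $j-1$ positions carry a value strictly larger than the $j$-th largest. Averaging over $u$ gives the first bound. The second is Markov's inequality for ${\rm card}\{k\in\mathcal K:V_k>t\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $W_k=\|n^{-1}\sum_{i=1}^nX_i\varepsilon_{i+k}\|_\infty$. This sequence is stationary and $W_0=W$. Let $b=\lfloor\gamma\delta(m+1)\rfloor$. Then
$$r-b\ge(1-\gamma)\delta(m+1)>0,\qquad r+b-1\le(1+\gamma)\delta(m+1)<m+1,$$
so $W_{(r-b)}$ and $W_{(r+b)}$ are well defined.

\smallskip\noindent{\it Step 1: the sparsity inequality.} We recall the argument of \cite{BRT,AD}. Let $\lambda>0$ satisfy $\lambda\ge4W$, and put $v=\that_\lambda-\tb$. Comparing the criterion at $\that_\lambda$ and at $\tb$ gives $\|v\|_n^2\le2W\|v\|_1+\lambda(\|v_J\|_1-\|v_{J^c}\|_1)$. Hence
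$$\|v\|_n^2+\frac\lambda2\|v\|_1\le2\lambda\|v_J\|_1 .$$
So $v$ lies in the cone of $\mathbf A(\kappa,D)$, and the right-hand side is at most $2\lambda\sqrt{s/\kappa}\,\|v\|_n$. This gives the first bound in \eqref{sparsity}. The second follows from $2\lambda\sqrt{s/\kappa}\,x-x^2\le\lambda^2s/\kappa$.

\smallskip\noindent{\it Step 2: the error spoils few shifts.} Keep the same $\lambda$ and $v$. Apply \eqref{Lambda} to the sequence $e_i=X_i'v$ for $i\in I$, and $e_i=0$ elsewhere. We get
$$\sum_{|k|\le m}\big(\widehat W_k(\that_\lambda)-W_k\big)^2\le\frac\Lambda n\sum_{i\in I}(X_i'v)^2\le\frac{4D\Lambda s\lambda^2}\kappa\le\gamma\delta(m+1)\Big(\frac{\eta\lambda}4\Big)^2,$$
where the last inequality is \eqref{cond}. Thus $|\widehat W_k(\that_\lambda)-W_k|\le\eta\lambda/4$, except for at most $b$ shifts. At least $r+b$ shifts of $\mathcal K$ satisfy $W_k\ge W_{(r+b)}$, and at least $r$ of them are not exceptional. At least $r$ shifts of $\mathcal K$ satisfy $\widehat W_k(\that_\lambda)\ge Q(\that_\lambda)$, and at least $r-b$ of them are not exceptional. Therefore
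\begin{equation}\label{sandwich}
4W_{(r+b)}\le4Q(\that_\lambda)+\eta\lambda\le4W_{(r-b)}+2\eta\lambda .
\end{equation}
This is a deterministic statement. It holds for all positive $\lambda\ge4W$ and all minimizers $\that_\lambda$ simultaneously.

\smallskip\noindent{\it Step 3: the iteration stays above $4W$.} By Lemma \ref{rank}, the event $E=\{W_0\le W_{(r+b)}\}$ has probability at least $1-(1+\gamma)\delta$. We work on $E$ and put $\lambda_-=4W_{(r+b)}\ge4W$.

First, $\lambda_0\ge\lambda_-$. This is clear if $\lambda_-\le2\widehat W_0(0)$. Otherwise $\lambda_->0$, and $0$ minimizes the LASSO criterion with parameter $\lambda_-$. Then \eqref{sandwich} gives $(1-\eta)\lambda_-\le4Q(0)$, so $\lambda_-\le5Q(0)\le\lambda_0$.

By induction and the left inequality in \eqref{sandwich}, every $\lambda_l$ is positive and at least $\lambda_-$. If the iteration stops, Step 1 gives (i). If it does not, then $\lambda_l\to0$. In that case $W=0$, and $\that_{\lambda_l}\to\tb$ by \eqref{sparsity}, so (i) holds again.

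\smallskip\noindent{\it Step 4: the iteration does not stop too early.} On $E$, if the iteration stops, the stopping condition and \eqref{sandwich} give
$$(1-\eta)\lhat<4W_{(r-b)}+2\eta\lhat .$$
So $\lhat\le4W_{(r-b)}/(1-3\eta)$, which is also true when $\lhat=0$. Finally, Lemma \ref{rank} gives $\P(W_{(r-b)}>t)\le\P(W>t)/((1-\gamma)\delta)$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{transfer}]
Apply \eqref{Lambda} to the noise restricted to $\{1,\ldots,n+H\}$, and keep the shifts $0,\ldots,H$. Taking expectations gives $(H+1)n^2\E W^2\le n\Lambda(n+H)$. Letting $H\to\infty$, we obtain $n\E W^2\le\Lambda$.

Conversely, let $e$ have norm $1$ and be supported in an interval of $\ell$ integers. Let $\bar e$ be its periodization with period $H=n+\ell$. Put $\varepsilon_i=\sigma\sqrt H\,\bar e_{i+V}$, where $V$ is uniform modulo $H$ and $\sigma$ is an independent random sign. This noise is stationary and centered, with variance $1$. A window of length $n$ meets at most one copy of the support, so $n^2\E W^2$ equals the left-hand side of \eqref{Lambda}. Finitely supported sequences are dense in $\ell^2(\Z)$, and the result follows.
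\end{proof}

The proof of Theorem \ref{thmLambda} uses two results of Talagrand.
\begin{itemize}
\item[(T1)] \cite{Tal96} Let $z$ have an absolutely continuous law $\mu$ on $\R$, with distribution function $F$. Let $F_0$ be the standard normal distribution function. Then $\tilde z=F_0^{-1}(F(z))$ is standard normal and $\E(z-\tilde z)^2\le2\,{\rm KL}(\mu\,\|\,\mathcal N(0,1))$.
\item[(T2)] \cite{TalBook} Let $V$ be a random vector and $G$ a centered Gaussian vector such that $\E e^{a'V}\le\E e^{a'G}$ for all $a$. Then $\E\|V\|\le C\,\E\|G\|$ for every seminorm. This is a consequence of the majorizing measure theorem.
\end{itemize}
The idea of paying, scale by scale, for the information carried by a maximizer appears in \cite{AAV}. Below, the scales are joined by a martingale, which allows their costs to add in squares.

\begin{lem}\label{cyclic}
Let $N\ge3$ be odd. Let $G$ be an $N\times p$ matrix with iid $\mathcal N(0,1)$ entries and rows $g_t'$, $t\in\Z/N\Z$. Let $A$ be a $p\times p$ matrix whose rows have Euclidean norm at most $1$. For $e\in\R^{\Z/N\Z}$ put
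$$y_k(G,e)=\sum_te_{t+k}\,g_t,\qquad\Phi(G,e)^2=\sum_{k\in\Z/N\Z}\|Ay_k(G,e)\|_\infty^2 .$$
Then $\E\sup_{\|e\|_2\le1}\Phi(G,e)^2\le CN\log(Np)$.
\end{lem}

\begin{proof}
{\it Step 1: Fourier coordinates.} We use the real orthonormal Fourier basis. It has one vector for the frequency $\omega=0$ and two for each $\omega=1,\ldots,(N-1)/2$. Let $e_\omega$ and $G_\omega$ be the corresponding coordinates of $e$ and of the columns of $G$. The matrices $G_\omega$ have one or two rows, and all their entries are iid $\mathcal N(0,1)$. The shift acts at frequency $\omega$ by a rotation $R_\omega$, so
$$y_k(G,e)=\sum_\omega G_\omega'R_\omega^ke_\omega .$$
As functions of $k$, the terms of this sum are orthogonal. Moreover $\|Ay\|_\infty\le\|y\|_2$. Hence, for any $N\times p$ matrix $H$,
\begin{equation}\label{parseval}
\Phi(H,e)^2\le N\sum_\omega\|e_\omega\|_2^2\,\|H_\omega\|_F^2 ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

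\smallskip\noindent{\it Step 2: describing the maximizer.} Let $\mathcal E$ be the set of vectors of the unit ball whose Fourier coordinates belong to $N^{-1}\Z$. Rounding toward zero shows that $\mathcal E$ is an $N^{-1/2}$-net of the ball. As $\Phi$ is a seminorm in $e$, the supremum over the ball is at most $3\Phi(G,e^*)$, where $e^*=e^*(G)$ is a maximizer in $\mathcal E$. All ties are broken in a fixed order.

Rank the frequencies by decreasing $\|e^*_\omega\|_2$. For $l\ge0$, let $\Omega_l$ be the set of frequencies with rank in $[2^l,2^{l+1})$; we consider only the nonempty ones. Put $a_l=\max_{\omega\in\Omega_l}\|e^*_\omega\|_2$. By monotonicity,
\begin{equation}\label{amplitudes}
a_l^2\le2^{-l},\qquad\sum_l2^la_l^2\le2 .
\end{equation}
Let $Z_l$ be the list of the pairs $(\omega,e^*_\omega)$, for $\omega\in\Omega_0\cup\cdots\cup\Omega_l$, in rank order. It takes at most $M_l=(9N^3)^{2^{l+1}}$ values. Let $\pi_l$ be the function $z\mapsto\P(Z_l=z)$ evaluated at $Z_l$, so that $\E(1/\pi_l)\le M_l$. We have $\log(1/\pi_l)\le\log M_l+1/(M_l\pi_l)$. With \eqref{amplitudes}, this gives
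\begin{equation}\label{entropy}
\sum_l\E\big[a_l^2\log(1/\pi_l)\big]\le4\log(9N^3)+2 .
\end{equation}

\smallskip\noindent{\it Step 3: coupling.} Let $G^{(l)}$ be the list of the $G_\omega$, $\omega\in\Omega_l$, in rank order. Define the filtration $\mathcal F_l=\sigma(Z_l,G^{(0)},\ldots,G^{(l-1)})$, completed by $\sigma(G)$ after the last level. Enumerate the scalar entries of $G^{(l)}$. To each entry, apply the transformation in (T1) for its conditional law given $\mathcal F_l$ and the previous entries. This produces an array $\tilde G^{(l)}$ which is $\mathcal F_{l+1}$-measurable. Given $\mathcal F_l$, its entries are iid $\mathcal N(0,1)$.

Given $Z_l=z$, the frequencies in $\Omega_0,\ldots,\Omega_l$ are fixed. The law of $(G^{(0)},\ldots,G^{(l)})$ then has a density bounded by $1/\P(Z_l=z)$ with respect to the standard Gaussian law. So the conditional laws just used are absolutely continuous, and the joint Kullback divergence is at most $\log(1/\P(Z_l=z))$. By the chain rule for this divergence, whose terms are nonnegative, and by (T1),
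\begin{equation}\label{transport}
\E\big[\|G^{(l)}-\tilde G^{(l)}\|_F^2\ \big|\ Z_l\big]\le2\log(1/\pi_l).
\end{equation}
Let $\tilde G$ be the matrix whose Fourier coordinates on $\Omega_l$ are $\tilde G^{(l)}$, for all $l$. Since $a_l$ is a function of $Z_l$, \eqref{parseval}, \eqref{transport} and \eqref{entropy} give
\begin{equation}\label{errorterm}
\E\,\Phi(G-\tilde G,e^*)^2\le2N\big(4\log(9N^3)+2\big).
\end{equation}

\smallskip\noindent{\it Step 4: the martingale.} Fix $k$ and a row $A_j$ of $A$. Then
$$A_jy_k(\tilde G,e^*)=\sum_l\Delta_l,\qquad\Delta_l=\sum_{\omega\in\Omega_l}A_j\tilde G_\omega'R_\omega^ke^*_\omega .$$
The variable $\Delta_l$ is $\mathcal F_{l+1}$-measurable. Given $\mathcal F_l$, it is centered Gaussian with variance $v_l\le\sum_{\omega\in\Omega_l}\|e^*_\omega\|_2^2$. Successive conditioning gives $\E\exp(x\sum_l\Delta_l-\frac{x^2}2\sum_lv_l)=1$ for all real $x$. As $\sum_lv_l\le1$, we get $\E\exp(x\sum_l\Delta_l)\le e^{x^2/2}$. A union bound over $j$ now yields
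$$\E\|Ay_k(\tilde G,e^*)\|_\infty^2\le\int_0^\infty\min(1,2pe^{-x/2})\,dx=2\log(2p)+2 .$$
Summing over $k$, we obtain $\E\,\Phi(\tilde G,e^*)^2\le N(2\log(2p)+2)$. Since $\Phi$ is a seminorm in its first argument, this bound and \eqref{errorterm} prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLambda}]
By homogeneity we take $B=1$. By (T2) we may assume that $X_i=Ag_i$, with $A=\Sigma^{1/2}$ and $g_i$ iid $\mathcal N(0,I_p)$. The rows of $A$ have norm at most $1$. Let $N=2n-1$, complete the $g_i$ into a Gaussian matrix $G$ as in Lemma \ref{cyclic}, and let $G^0$ be obtained from $G$ by setting the rows $n+1,\ldots,N$ to zero.

In \eqref{Lambda}, split the shifts into the groups $\{jn,\ldots,jn+n-1\}$, $j\in\Z$. The group $j$ involves only the vector $e^{[j]}=(e_{jn+1},\ldots,e_{jn+N})$, and it contributes at most $\Phi(G^0,e^{[j]})^2$. Each coordinate of $e$ appears in at most two of the $e^{[j]}$. Hence
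$$n\Lambda\le2\sup_{\|e\|_2\le1}\Phi(G^0,e)^2 .$$
The right-hand side is a convex function of $G^0=\E(G\mid g_1,\ldots,g_n)$. Jensen's inequality and Lemma \ref{cyclic} give $\E\Lambda\le C\log(np)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{frontier}]
(i) We invert a family of shift tests and then intersect balls, in the manner of Lepski's method \cite{Lep}. Each $\Gamma_{s,k}$ is a seminorm, bounded by $|\cdot|_I$ and nondecreasing in $s$. Also $\Gamma_{s,0}(h)=|h|_n$ for $h\in\mathcal S_s$.

In this proof $r=\lceil2\tau(m+1)\rceil$ and $b=\lfloor\tau(m+1)\rfloor$. Let $Q_s(y)\le Q'_s(y)$ be the $r$-th and the $(r-b)$-th largest of the numbers $\Gamma_{2s,k}(y)$, $k\in\mathcal K$. Define
$$\mathcal A=\big\{g\in\R^I:\ \Gamma_{2s,0}(Y-g)\le Q_s(Y-g)\text{ for all }s\in\mathcal G\big\},\qquad T_s(g)=d_s(g)+Q'_s(Y-g).$$
The set $\mathcal A$ contains $Y$. The constraint for $s=0$ is void, so Lemma \ref{rank} gives $\P(f\notin\mathcal A)\le2\tau L=\delta$.

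We claim that for all $g,g'\in\mathcal A$ and $s,s'\in\mathcal G$,
\begin{equation}\label{pair}
|g-g'|_n\le\frac3{1-\rho}\big(T_s(g)+T_{s'}(g')\big).
\end{equation}
By symmetry, assume $s'\le s$. Put $a=d_s(g)+d_{s'}(g')$, and choose $h\in\mathcal S_{2s}$ with $|g-g'-h|_I\le a$. As $g,g'\in\mathcal A$,
$$|h|_n=\Gamma_{2s,0}(h)\le a+Q'_s(Y-g)+Q_s(Y-g').$$
For all shifts but at most $b$, we have $\Gamma_{2s,k}(Y-g')\le\Gamma_{2s,k}(Y-g)+a+\rho|h|_n$. Hence $Q_s(Y-g')\le Q'_s(Y-g)+a+\rho|h|_n$. It follows that $(1-\rho)|h|_n\le2a+2Q'_s(Y-g)$. Since $|g-g'|_n\le a+|h|_n$, this proves \eqref{pair}.

Take a sequence of pairs $(g,s)\in\mathcal A\times\mathcal G$ along which $T_s(g)$ tends to its infimum. By \eqref{pair}, the restrictions of these $g$ to $\{1,\ldots,n\}$ are bounded. By \eqref{pair} again, any cluster point belongs to all the balls
$$\Big\{y\in\R^n:\ |y-g|_n\le\frac6{1-\rho}T_s(g)\Big\},\qquad g\in\mathcal A,\ s\in\mathcal G .$$
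Let $\hat f$ be the point of smallest norm in their intersection. Let $s^*$ attain the minimum in \eqref{oracle}; it is not random. By Lemma \ref{rank}, $\P(Q'_{s^*}(\varepsilon)>q_{s^*})\le\delta$. So with probability at least $1-2\delta$ we have $f\in\mathcal A$ and $T_{s^*}(f)\le d_{s^*}(f)+q_{s^*}$. This gives (i).

\smallskip
(ii) Let $0\le\rho<\rho(\bar s,8\delta)$. There is $h\in\mathcal S_{\bar s}$ such that $\Gamma_{\bar s,k}(h)>\rho|h|_n$ for more than $8\delta n$ values of $k$ with $|k|\le n-1$. We extend $h$ periodically to $\Z$. It is nonzero, so we may assume $|h|_n=1$. These values of $k$ cover more than $4\delta n$ residues modulo $n$, which we call good.

First take $f=0$ and $\varepsilon_i=\sigma h_{i+V}$, where $V$ is uniform modulo $n$ and $\sigma$ is an independent random sign. This noise is stationary. The minimum in \eqref{oracle} is zero, attained at $s=0$. So $|\hat f|_n=0$ with probability at least $1-2\delta$. Consequently there are a good residue $k$ and a sign such that, on the data $y=(\pm h_{i+k})_{i\in I}$, the estimator returns zero with probability at least $\frac12$.

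Now take $f=y$ and $\varepsilon=0$, so that the data are again $y$ and all the $q_s$ vanish. We have $|f|_n=1$. The best $\bar s$-sparse fit to $f$ on one period has squared error $1-\Gamma_{\bar s,k}(h)^2$. As $I$ is covered by three periods, $d_{\bar s}(f)^2\le3(1-\rho^2)$. Since $2\delta<\frac12$, the event in \eqref{oracle} meets the event $\{|\hat f|_n=0\}$. Therefore $1\le C_0\sqrt{3(1-\rho^2)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ASW} Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. {\it J. Econometrics} {\bf 235}.

\bibitem{AD} Alquier, P. and Doukhan, P. (2011). Sparsity considerations for dependent variables. {\it Electron. J. Stat.} {\bf 5} 750--774.

\bibitem{AAV} Asadi, A. R., Abbe, E. and Verd\'u, S. (2018). Chaining mutual information and tightening generalization bounds. {\it Advances in Neural Information Processing Systems} {\bf 31}.

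\bibitem{BM} Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. {\it Ann. Statist.} {\bf 43} 1535--1567.

\bibitem{BCW} Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. {\it Biometrika} {\bf 98} 791--806.

\bibitem{BC} Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. {\it Biometrika} {\bf 76} 633--642.

\bibitem{BRT} Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\it Ann. Statist.} {\bf 37} 1705--1732.

\bibitem{Cal} Calder\'on, A. P. (1968). Ergodic theory and translation-invariant operators. {\it Proc. Nat. Acad. Sci. USA} {\bf 59} 349--353.

\bibitem{CDM} Caron Parte, E., Dedecker, J. and Michel, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

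\bibitem{CHHW} Chernozhukov, V., H\"ardle, W. K., Huang, C. and Wang, W. (2021). LASSO-driven inference in time and space. {\it Ann. Statist.} {\bf 49} 1702--1735.

\bibitem{CLC} Chetverikov, D., Liao, Z. and Chernozhukov, V. (2021). On cross-validated Lasso in high dimensions. {\it Ann. Statist.} {\bf 49} 1300--1317.

\bibitem{Harris} Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

\bibitem{Kaul} Kaul, A. (2014). Lasso with long memory regression errors. {\it J. Statist. Plann. Inference} {\bf 153} 11--26.

\bibitem{KMR} Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. {\it Comm. Pure Appl. Math.} {\bf 67} 1877--1904.

\bibitem{LV} Lederer, J. and Vogt, M. (2021). Estimating the Lasso's effective noise. {\it J. Mach. Learn. Res.} {\bf 22}.

\bibitem{Lep} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} {\bf 35} 454--466.

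\bibitem{LW} Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. {\it Ann. Statist.} {\bf 40} 1637--1664.

\bibitem{MRW} Mendelson, S., Rauhut, H. and Ward, R. (2018). Improved bounds for sparse recovery from subsampled random convolutions. {\it Ann. Appl. Probab.} {\bf 28}.

\bibitem{SVN} Sabourin, J. A., Valdar, W. and Nobel, A. B. (2015). A permutation approach for selecting the penalty parameter in penalized model selection. {\it Biometrics} {\bf 71} 1185--1194.

\bibitem{SZ} Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. {\it Biometrika} {\bf 99} 879--898.

\bibitem{Tal96} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. {\it Geom. Funct. Anal.} {\bf 6} 587--600.

\bibitem{TalBook} Talagrand, M. (2014). {\it Upper and Lower Bounds for Stochastic Processes}. Springer.

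\bibitem{Tib} Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\it J. Roy. Statist. Soc. Ser. B} {\bf 58} 267--288.

\bibitem{WLTK} Wang, Y. S., Lee, S. K., Toulis, P. and Kolar, M. (2021). Robust inference for high-dimensional linear models via residual randomization. arXiv:2106.07717.

\bibitem{WW} Wu, W. B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. {\it Electron. J. Stat.} {\bf 10} 352--379.

\bibitem{YS} Yuan, A. E. and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. {\it PLoS Biology} {\bf 22}.

\end{thebibliography}

\end{document}
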